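# On the Existence of Uniform Interpolants in Extensions with Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ground formula containing monotone functions need not have a uniform interpolant. We determine the complexity of deciding whether it has one, over total orders and over linear real arithmetic, for every fixed finite set of shared free and monotone function symbols. Over total orders, if exactly one monotone function is shared and it is unary, the problem is $\Pi^p_2$-complete without shared free symbols and coNEXPTIME-complete with them. In this case one fixpoint operator supplies all missing interpolants. With two shared monotone functions, with one of arity at least two, or with one over linear real arithmetic, the problem is $\Sigma^0_2$-complete, and no conservative extension with decidable ground satisfiability has uniform interpolation.

## 1 Introduction

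This paper asks whether one can recognize the ground formulae that have uniform interpolants when some function symbols are required to be monotone.

Uniform interpolants, or covers [4, 1], replace quantifier elimination in verification. Sofronie-Stokkermans [15] introduced *general* uniform interpolants, which eliminate function symbols as well as constants, and showed that they always exist for linear real arithmetic with free function symbols. She also showed that a single monotone function can destroy this property. Over $[0,1]$, the formula $a\le e\le f(e)$ implies $a\le f^n(1)$ for all $n$, and $e$ cannot be eliminated [15, Example 3]. Her conclusions mention fixpoint operators, as used in description logics, and the search for finite representations of such infinite families.

A failure of this kind says little about an individual formula, whose interpolant may well exist. Fix a base theory $\mathcal T_0$, either total orders $\mathsf{TOrd}$ or linear real arithmetic $LI(\mathbb R)$, and a finite set $\Sigma_s$ of shared function symbols, each free or monotone. We consider the following problem.

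> $\mathsf{UI}(\mathcal T_0,\Sigma_s)$: given a ground formula $G$ and a set $C_s$ of its constants, does $G$ have a general uniform interpolant w.r.t. $\Sigma_s\cup C_s$?

The formula $G$ may contain any further free or monotone symbols, which are to be eliminated.

**Theorem 1.** *The complexity of $\mathsf{UI}(\mathcal T_0,\Sigma_s)$ is as follows.*

| Shared symbols $\Sigma_s$ | $\mathsf{TOrd}$ | $LI(\mathbb R)$ |
|---|---|---|
| no monotone symbol | always yes | always yes [15] |
| one unary monotone symbol and nothing else | $\Pi^p_2$-complete | $\Sigma^0_2$-complete |
| one unary monotone symbol and at least one free symbol | coNEXPTIME-complete | $\Sigma^0_2$-complete |
| at least two monotone symbols, or one of arity $\ge2$ | $\Sigma^0_2$-complete | $\Sigma^0_2$-complete |

The proof also determines when a richer language helps.

- For one unary monotone function over $\mathsf{TOrd}$, we add an operator sending each element to the fixed point it moves towards. This conservative extension has computable uniform interpolants, also in the presence of free symbols (Theorem 7).
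- In the $\Sigma^0_2$-complete cases, eliminating a single constant is already that hard (Theorem 15).
- In those cases one fixed formula lacks a uniform interpolant in every conservative extension with decidable ground satisfiability (Theorem 16).

**Related work.** The closest work is Lipparini's [10]. He proved that chains with one monotone unary operation have strong amalgamation, and that amalgamation fails with two. He also obtained a model completion under an identity $f^{m+1}=f^m$. Laskowski and Pal [9] obtained a model completion for chains with an automorphism satisfying $x<f(x)$. Theorem 7 puts no such restriction on $f$. Arguments refuting model companions or uniform interpolation by unbounded iteration are due to Kikyo and Shelah [6] and to Kowalski and Metcalfe [7]. We use the device from [6, 9] of inserting a point in the cut above an orbit. All these results concern a theory as a whole.

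Existence problems for individual uniform interpolants have been studied for description logics [11], two-variable logic [8] and hybrid logic [5]. The last two are undecidable. Those logics have quantifiers or modalities with which to describe a grid. Our input is ground, and the only quantifier available ranges over arbitrary extensions of a model. The main point of our reduction is that the values of a monotone function on long intervals of constancy cannot be changed by passing to an extension. Our $\Sigma^0_2$-completeness result is analogous to that for Datalog boundedness [3].

*Structure of the paper.* Section 2 recalls the background. Section 3 introduces the fixpoint operator, and Section 4 uses it for the decidable cases. Section 5 treats the undecidable cases, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Extensions with monotone functions

Let $\Sigma$ be a set of function symbols of arity at least 1, each declared *free* or *monotone*. The theory $\mathcal T$ consists of $\mathcal T_0$ and, for each monotone $f$, the axiom
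$$(\mathsf{Mon}_f)\qquad x_1\le y_1\wedge\dots\wedge x_r\le y_r\to f(\bar x)\le f(\bar y).$$
Ground formulae are quantifier-free sentences, possibly with additional constants. A *weak embedding* of a partial structure is an embedding of its $\mathcal T_0$-part that preserves all defined function values. The extension $\mathcal T_0\subseteq\mathcal T$ is local, in the following form.

**Lemma 2 ([14, 16]).** *A model of $\mathcal T_0$ with partial $\Sigma$-functions, monotone where required, weakly embeds into a model of $\mathcal T$. A function with finitely many defined values can be made total on the same support. Ground satisfiability in $\mathcal T$ is decidable.*

### 2.2 General uniform interpolation

Let $\Sigma_s$ and $C_s$ be sets of function symbols and constants of a ground formula $G$. (Any symbol can be made to occur in $G$ by adding a trivial conjunct.) Following [15], a *general uniform interpolant* of $G$ is a ground formula $\psi$ over $\Sigma_s\cup C_s$ and the base signature such that:

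1. $G\models_{\mathcal T}\psi$;
2. $\psi\models_{\mathcal T}\theta$ for every ground consequence $\theta$ of $G$ that shares with $G$ only base symbols and symbols in $\Sigma_s\cup C_s$.

We usually omit the word "general".

Suppose that all function symbols are shared. Call a model of the theory, with values for $C_s$, *$G$-extendable* if it embeds into a model of the theory that satisfies $G$ for some values of the remaining constants. The next result holds for every theory.

**Theorem 3 ([1]; [15, Theorem 6]).** *A ground formula $\psi$ over $C_s$ is a uniform interpolant of $G$ iff its models are exactly the $G$-extendable models.*

Function symbols that are not shared can be removed as in [15].

**Lemma 4.** *Up to a polynomial-time transformation of $G$, we may assume that $\Sigma=\Sigma_s$.*

*Proof:* For a ground formula $\varphi$, obtain $\varphi^\circ$ by replacing, bottom-up, the terms headed by symbols outside $\Sigma_s$ with fresh constants, and adding the congruence and monotonicity instances for these terms. Every model of $\varphi$ expands to a model of $\varphi^\circ$. By Lemma 2, every model of $\varphi^\circ$ becomes a model of $\varphi$ after reinterpreting the replaced symbols. In conditions 1 and 2 we may therefore replace $G$ by $G^\circ$ and $\theta$ by $\neg((\neg\theta)^\circ)$. ∎

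From now on $\Sigma=\Sigma_s$. With Lemma 4, the first entry for $LI(\mathbb R)$ in Theorem 1 is [15, Theorem 10 and Example 1].

## 3 Uniform interpolation with a fixpoint operator

In Sections 3 and 4, $\mathcal T_0=\mathsf{TOrd}$, and $\Sigma$ consists of one unary monotone symbol $f$ and finitely many free symbols. The letter $g$ ranges over the free symbols.

### 3.1 The theory $\mathcal T^\ell$

The theory $\mathcal T^\ell$ extends $\mathcal T$ by a unary symbol $\ell$ and the universal axioms
$$\mathsf{Mon}_\ell,\qquad f(\ell(x))=\ell(x),\qquad x<f(x)\leftrightarrow x<\ell(x),\qquad f(x)<x\leftrightarrow \ell(x)<x.$$
In its models, $f$ and $\ell$ have the same fixed points and $\ell$ is idempotent. Moreover, $f(x)$ lies between $x$ and $\ell(x)$, so $\ell(f(x))=\ell(x)$.

For a fixed point $p$, the convex set $\ell^{-1}(p)$ is the *basin* with *centre* $p$. Its elements $\le p$ form its *lower half*, and its elements $\ge p$ form its *upper half*. Both halves are closed under $f$.

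A *frame* is a chain with a total monotone idempotent function $\ell$, partial free functions, and a partial monotone function $f$ such that, wherever $f(x)$ is defined,
$$x<f(x)\le\ell(x),\quad\text{or}\quad \ell(x)\le f(x)<x,\quad\text{or}\quad x=f(x)=\ell(x).$$
Every nonempty subset of a model of $\mathcal T^\ell$ that is closed under $\ell$ is a frame.

**Lemma 5.**

1. *Every finite frame can be completed to a model of $\mathcal T^\ell$ on the same support. Every frame weakly embeds into a model of $\mathcal T^\ell$.*
2. *Every model of $\mathcal T$ embeds into the reduct of a model of $\mathcal T^\ell$.*
3. *If $\mathcal A,\mathcal B\models\mathcal T^\ell$ and $\mathcal A$ is finite, then every embedding of $\mathcal A$ into $\mathcal B$ in the signature of $\mathcal T$ preserves $\ell$.*

*Proof:* (1) In a finite frame, let $f$ fix the centres. For $x<\ell(x)$, give $f$ the value
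$$\min\big(\{\ell(x)\}\cup\{f(y): x\le y<\ell(x),\ f(y)\text{ defined}\}\big),$$
and proceed dually for $x>\ell(x)$. The general case follows by compactness.

(2) In a finite model of $\mathcal T$ every orbit is eventually constant, and its eventual value defines a suitable $\ell$. Now use Lemma 2 and compactness.

(3) If $f^k(x)$ is a fixed point, then $\ell(x)=f^k(x)$ in both models. ∎

For a ground formula $\varphi$, let $F(\mathcal B,\varphi)$ consist of the values in $\mathcal B$ of the subterms of $\varphi$ and of the shared constants, together with their images under $\ell$. Completing this frame preserves the truth value of $\varphi$. Thus satisfiable ground formulae have finite models, and ground satisfiability in $\mathcal T^\ell$ is decidable. By (2), $\mathcal T$ and $\mathcal T^\ell$ agree on entailments between $\ell$-free ground formulae.

### 3.2 Adding new elements

The next lemma says that linearly many iterates of the parameters determine whether a finite configuration can be added to a model. It concerns only $\le$, $f$ and $\ell$.

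**Lemma 6.** *Let $\mathcal A,\mathcal B\models\mathcal T^\ell$, let $n\ge1$, and put $d=2n+1$. Let $X,Y$ be disjoint finite subsets of $\mathcal B$ such that $|Y|\le n$, both $X$ and $X\cup Y$ are closed under $\ell$, and*
$$f^i(x)\notin Y\qquad(x\in X,\ i\le d).\tag{1}$$
*Let $\pi:X\to\mathcal A$ commute with $\ell$ and satisfy*
$$f^j(x)\le f^i(x')\iff f^j(\pi x)\le f^i(\pi x')\qquad(x,x'\in X,\ 0\le i,j\le d).\tag{2}$$
*Then $\pi$ extends to a weak embedding of the frame $X\cup Y$ into a model $\mathcal A'\supseteq\mathcal A$ of $\mathcal T^\ell$, with $\pi(Y)$ disjoint from $\mathcal A$.*

*Proof:* We insert the elements of $Y$ into $\mathcal A$ as new points. We keep the values $\ell(y)$, and those values $f(y)$ that lie in $X\cup Y$, identifying $x$ with $\pi x$. By Lemma 5 it suffices to order the result so that it is a frame and induces the given order on $X\cup Y$.

If a basin of $\mathcal B$ meets $Y$ but not $X$, insert its points in $Y$ as a new basin between the basins of $\mathcal A$, respecting the order of the basins that meet $X\cup Y$. The remaining half-basins can be treated separately. By symmetry, restrict $X$ and $Y$ to a lower half with centre $p\in X$, and restrict $\mathcal A$ to the lower half with centre $\pi p$. Now $u\le f(u)$ for all $u$, and $y<f(y)$ for $y\in Y$. Let $\lhd$ range over $\{<,\le\}$.

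*Step 1: Levels.* There is a monotone map $\mathrm{lev}:Y\to\{0,\dots,n-1\}$ such that $\mathrm{lev}(f(y))=\mathrm{lev}(y)+1$ whenever $f(y)\in Y$. To see this, put
$$\hat f(y)=\min\{f(y'):y'\in Y,\ y'\ge y,\ f(y')\in Y\},\qquad \min\emptyset=\infty.$$
This map is monotone, satisfies $\hat f(y)>y$, and agrees with $f$ when $f(y)\in Y$. Let $\mathrm{lev}(y)$ be $n$ minus the number of applications of $\hat f$ needed to reach $\infty$ from $y$.

*Step 2: Transfer of inequalities.* Let $\preceq$ be the preorder on $X\cup Y$ generated by $\le$ and by the pairs $f(y)\preceq y$ with $y\in Y$ and $f(y)\in X\cup Y$. A shortest chain uses each of these pairs at most once, so
$$u\preceq v\ \text{ implies }\ u\le f^n(v).\tag{3}$$
Next, let $x,x'\in X$ with $x\le f^n(x')$, and let $j\le n$. We claim that for *every* $i$,
$$f^j(x)\lhd f^i(x')\ \text{ implies }\ f^j(\pi x)\lhd f^i(\pi x').\tag{4}$$
For $i\le d$ this is (2). For $i>d$ it suffices to show $f^j(x)\lhd f^d(x')$. We have $f^j(x)\le f^{2n}(x')\le f^d(x')$. If the outer terms are equal, then $f^{2n}(x')$ is fixed, so $f^i(x')=f^j(x)$ and $\lhd$ is not strict. This proves (4).

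*Step 3: The order.* A *bound of $y\in Y$* is a condition $f^j(x)\lhd f^i(z)$ on a variable $z$ that is satisfied by $z=y$ in $\mathcal B$, where
$$x\in X,\qquad x\preceq y,\qquad j\le\min\{n,\ i+\mathrm{lev}(y)\}.$$
Let $U(y)$ be the set of elements of $\mathcal A$ that satisfy all bounds of $y$, with $\pi x$ in place of $x$. This set is upward closed. If $y\le y'$, then every bound of $y$ is a bound of $y'$, so $U(y')\subseteq U(y)$. We can therefore insert the elements of $Y$, in their given order, so that for $a\in\mathcal A$,
$$y<a\iff a\in U(y).$$
Let $x\in X$. If $x<y$, then $x<z$ is a bound of $y$, so $\pi x\notin U(y)$. If $y<x$, then $x$ satisfies all bounds of $y$ in $\mathcal B$, so $\pi x\in U(y)$ by (3) and (4). Hence $X\cup Y$ keeps its order.

*Step 4: Monotonicity.* Only pairs consisting of some $a\in\mathcal A$ and some $y\in Y$ remain to be checked.

*Case 1: $y'=f(y)\in Y$.* We show that $a\in U(y)$ iff $f(a)\in U(y')$. Note that $y\preceq y'\preceq y$.

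If $f^j(x)\lhd f^i(z)$ is a bound of $y'$, then $f^j(x)\lhd f^{i+1}(z)$ is a bound of $y$. This gives the forward direction.

Conversely, let $f(a)\in U(y')$, and let $f^j(x)\lhd f^i(z)$ be a bound of $y$. If $i\ge1$, then $f^j(x)\lhd f^{i-1}(z)$ is a bound of $y'$, and we are done. If $i=0$, then $j+1\le\mathrm{lev}(y')$, and $f^{j+1}(x)<y'$ by monotonicity and (1). So $f^{j+1}(x)<z$ is a bound of $y'$. Hence $f^{j+1}(\pi x)<f(a)$, which implies $f^j(\pi x)<a$.

*Case 2: $x'=f(y)\in X$.* The condition $x'\le f(z)$ is a bound of $y$, so $y<a$ implies $\pi x'\le f(a)$.

It remains to show that $\pi x'<f(a)$ implies $a\in U(y)$. Let $f^j(x)\lhd f^i(z)$ be a bound of $y$. If $i\ge1$, then (3) and (4) give $f^j(\pi x)\lhd f^{i-1}(\pi x')\le f^i(a)$. If $i=0$, then $f^{j+1}(x)\le x'$. So $f^{j+1}(\pi x)\le\pi x'<f(a)$ by (2), and again $f^j(\pi x)<a$. ∎

### 3.3 Computing interpolants

To handle free symbols we follow an idea from [2]: we separate the witnesses named by terms from those that can be chosen new. Terms are represented as DAGs.

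**Theorem 7.** *Every ground formula $G$ in the signature of $\mathcal T^\ell$ has a $\mathcal T^\ell$-uniform interpolant $\psi$ w.r.t. any set $C_s$ of its constants, all function symbols being shared. For a fixed signature, $\psi$ is computable in exponential time. Given $G$, $C_s$ and a finite model, deciding whether the model satisfies $\psi$ is in NP.*

*Proof:* Put $n=2|G|$ and $d=2n+1$. Let $\mathcal B$ be a model of $\mathcal T^\ell$ and $G$, and put $F=F(\mathcal B,G)$. Then $|F|\le n$.

Let $X$ be the least subset of $F$ that contains the values of $C_s$ and every element of $F$ of the form
$$f^i(x)\ \ (0\le i\le d),\qquad \ell(x),\qquad g(\bar x),\tag{5}$$
with arguments in $X$. The construction of $X$ gives each $x\in X$ a name $t_x$, which is a term over $C_s$ of polynomial size.

The *certificate* $\kappa_{\mathcal B}$ is the conjunction of all inequalities $t\le t'$ and $t<t'$ true in $\mathcal B$. Here $t,t'$ range over $C_s$ and over all terms (5), with the arguments replaced by their names.

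**Claim.** *Every model $\mathcal A$ of $\mathcal T^\ell$ and $\kappa_{\mathcal B}$ is $G$-extendable.*

Apply Lemma 6 with $Y=F\setminus X$ and $\pi x=t_x^{\mathcal A}$. Extend the free functions of $\mathcal A$ to $\mathcal A'$ so that $g(\pi\bar u)=\pi(g(\bar u))$ whenever $\bar u$ and $g(\bar u)$ lie in $F$. This is possible: if $\bar u$ lies in $X$, then so does $g(\bar u)$ and the certificate implies the equation; otherwise $\pi\bar u$ contains a new element. With the remaining constants interpreted through $\pi$, we have $\mathcal A'\models G$. This proves the claim.

The set consisting of $F$ and all values (5), closed under $\ell$, is a frame whose size is bounded by a fixed polynomial in $|G|$. Its completion is a model of $G$ with the same certificate. Let $\psi$ be the disjunction of the certificates of all models of $G$ within this size bound. Then $G\models\psi$, and $\psi$ is a uniform interpolant by the claim and Theorem 3. Enumerating these models, or guessing one of them, gives the complexity bounds. ∎

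**Corollary 8.** *If $\Sigma_s$ contains no monotone symbol, general uniform interpolants over $\mathsf{TOrd}$ always exist.*

*Proof:* Every chain with free functions becomes a model of $\mathcal T^\ell$ when $f$ and $\ell$ are interpreted as the identity. By Theorem 3, it suffices to erase $f$ and $\ell$ from the interpolant given by Theorem 7. ∎

**Example 1.** Let $C_s=\{a,b\}$. The formula $a\le e\le b\wedge e\le f(e)$ is the order-theoretic version of [15, Example 3]. Its $\mathcal T^\ell$-uniform interpolant is $a\le b\wedge a\le\ell(b)$. Indeed, the formula implies $e\le\ell(e)\le\ell(b)$, and conversely $\min\{b,\ell(b)\}$ is a witness for $e$.

## 4 Deciding existence for one monotone function

Let $G$ be $\ell$-free, and let $\psi$ be its interpolant from Theorem 7. We assume $C_s\ne\emptyset$, since otherwise $\psi$ is a truth constant and is also a $\mathcal T$-uniform interpolant.

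**Lemma 9.** *An $\ell$-free ground formula $\chi$ over $C_s$ is a $\mathcal T$-uniform interpolant of $G$ iff it is equivalent to $\psi$ in $\mathcal T^\ell$.*

*Proof:* Sufficiency holds because the two theories agree on $\ell$-free ground entailments.

Let $\chi$ be a $\mathcal T$-uniform interpolant. Then $G\models\chi$, so $\psi\models_{\mathcal T^\ell}\chi$. If $\chi\wedge\neg\psi$ were satisfiable in $\mathcal T^\ell$, it would have a finite model $\mathcal A$. The reduct of $\mathcal A$ is $G$-extendable in $\mathcal T$. By Lemma 5(2) and (3), $\mathcal A$ is then $G$-extendable in $\mathcal T^\ell$. So $\mathcal A\models\psi$, a contradiction. ∎

We must therefore decide whether $\ell$ can be removed from $\psi$. Let $m$ bound $|F(\mathcal B,\psi)|$ for all models $\mathcal B$, and now put $d=2m+1$.

**Definition.** Let $\mathcal B_1\models\psi$ and $\mathcal B_2\models\neg\psi$ be models of $\mathcal T^\ell$. Let $Q$ be the intersection of their supports, and put $F_k=F(\mathcal B_k,\psi)$ and $K=Q\cap(F_1\cup F_2)$. The models are *twins* if they induce the same order on $Q$ and give the same values to:

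- the constants in $C_s$;
- $f^i(x)$, for $x\in K$ and $i\le d+1$;
- $g(\bar x)$, for $\bar x$ in $K$.

**Lemma 10.** *The following are equivalent:*

1. *$\psi$ is not equivalent in $\mathcal T^\ell$ to an $\ell$-free ground formula over $C_s$.*
2. *There are twins.*
3. *There are twins of size bounded by a fixed polynomial in $m$.*

*Proof:* (1)⇒(2). By compactness, some model of $\psi$ and some model of $\neg\psi$ satisfy the same $\ell$-free ground literals over $C_s$. Identify the values of the $\ell$-free ground terms in the two models, and keep their other elements distinct.

(2)⇒(3). In $\mathcal B_k$, keep $F_k$ and the values listed in the definition. Close under $\ell$ and complete the frame. The sets $F_k$ and $K$ do not change.

(3)⇒(1). We construct models of $\psi$ and $\neg\psi$ with a common $\mathcal T$-substructure containing the shared constants.

*Step 1: The common part.* Put $P=\{f^i(x):x\in K,\ i\le d\}\subseteq Q$, and let $P_k$ be its closure under $\ell$ in $\mathcal B_k$. For $u\in P_k$, let $\varepsilon(u)$ be $1$, $0$ or $-1$ according as $f(u)>u$, $f(u)=u$ or $f(u)<u$. If $\varepsilon(u)=1$, put
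$$u^\sharp=\max\big(\{u\}\cup\{f(v):v\in P,\ v\le u,\ f(v)\in P\}\big).$$
Use the dual definition if $\varepsilon(u)=-1$, and put $u^\sharp=u$ if $\varepsilon(u)=0$. Then $u^\sharp$ lies between $u$ and $f(u)$, and it equals $f(u)$ when $u,f(u)\in P$.

The map $\sharp$ is monotone. For $u<v$ with $\varepsilon(u)=\varepsilon(v)$, this is immediate. If $\varepsilon(u)\ge0\ge\varepsilon(v)$, then $u^\sharp\le f(u)\le f(v)\le v^\sharp$. If $\varepsilon(u)\le0\le\varepsilon(v)$, then $u^\sharp\le u<v\le v^\sharp$.

Let $\mathcal A_k$ have the lexicographically ordered support $\{(u,r\varepsilon(u)):u\in P_k,\ r\in\mathbb N\}$, with
$$\ell(u,r)=(\ell(u),0),\qquad
f(u,r)=\begin{cases}(u^\sharp,0)&\text{if }u^\sharp\ne u,\\ (u,r+\varepsilon(u))&\text{if }u^\sharp=u.\end{cases}$$
For monotonicity of $f$, the only nontrivial case, up to duality, is $u<v=u^\sharp=v^\sharp$. Then $v\le f(u)\le f(v)$, so $\varepsilon(v)\ge0$ and $f(u,r)=(v,0)\le f(v,r')$.

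Both $f$ and $\ell$ move $(u,r)$ in direction $\varepsilon(u)$, so $\mathcal A_k$ satisfies the axioms for $f$ and $\ell$. Its part $\mathcal A$ lying over $P$ is closed under $f$. As a chain with $f$, this part does not depend on $k$.

Write $\pi u=(u,0)$ for $u\in K\cup\ell(K)$. Interpret the shared constants in $\mathcal A$ through $\pi$. Define $g$ on $\mathcal A$ so that $g(\pi\bar x)=\pi(g(\bar x))$ whenever $\bar x$ and $g(\bar x)$ lie in $K$, and arbitrarily elsewhere.

*Step 2: The two extensions.* Apply Lemma 6 to $\mathcal A_k$ and $\mathcal B_k$, with $n=m$, $X=K\cup\ell(K)$ and $Y=F_k\setminus X$. Condition (1) of that lemma holds because $P\cap F_k\subseteq K$. Condition (2) holds because $f^i(x,0)=(f^i(x),0)$ for $x\in X$ and $i\le d$. We obtain $\mathcal A'_k\supseteq\mathcal A_k$.

Extend the free functions of $\mathcal A$ to $\mathcal A'_k$ so that $g(\pi\bar u)=\pi(g(\bar u))$ whenever $\bar u$ and $g(\bar u)$ lie in $F_k$. There is no conflict: if $\pi\bar u$ lies in $\mathcal A$, then $\bar u$ lies in $P\cap F_k\subseteq K$, and so $g(\bar u)\in Q\cap F_k\subseteq K$.

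Now $\mathcal A'_1\models\psi$ and $\mathcal A'_2\models\neg\psi$. Both contain $\mathcal A$, so they agree on all $\ell$-free ground formulae over $C_s$. ∎

**Theorem 11.** *Suppose that $\Sigma_s$ contains exactly one monotone symbol, and that it is unary. Then $\mathsf{UI}(\mathsf{TOrd},\Sigma_s)$ is $\Pi^p_2$-complete if $\Sigma_s$ has no free symbol, and coNEXPTIME-complete otherwise. An interpolant can be computed whenever it exists.*

*Proof:* **Upper bounds.** By Lemmas 9 and 10, non-existence is witnessed by small twins. In general $\psi$ and $m$ have at most exponential size, so twins can be guessed and checked in NEXPTIME.

Without free symbols, each term of a certificate is equal in $\mathcal T^\ell$ to $\ell(a)$ or $f^i(a)$, with $a\in C_s$ and $i$ polynomially bounded. So $m$ can be taken polynomial. By Theorem 7, checking $\mathcal B_1\models\psi$ is in NP and checking $\mathcal B_2\models\neg\psi$ is in coNP. Non-existence is thus in $\Sigma^p_2$.

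If an interpolant exists, we find it by enumerating candidates and testing the equivalence in Lemma 9.

**Lower bounds.** As in [8], we combine a hard instance with a formula that has no interpolant. Suppose that $\exists\bar e\,G_0$, where $\bar e$ lists the unshared constants, is equivalent to a ground formula $\chi_0$. With fresh shared constants $a,b$ and a fresh unshared constant $e$, put
$$G=G_0\vee(a<e<b\wedge f(e)=e).$$
We claim that $G$ has a uniform interpolant iff $\chi_0$ is valid. If $\chi_0$ is valid, then $\top$ is an interpolant.

Otherwise take $\mathcal A_0\models\neg\chi_0$ and $N\in\mathbb N$, and form two models by placing above $\mathcal A_0$:

- one copy of $\mathbb N$, with $a=0$ and $b=N+1$;
- two consecutive copies of $\mathbb N$, with $a$ and $b$ their zeros.

On the new elements $f$ is the successor. On new tuples the free functions take a fixed value in $\mathcal A_0$. The second model is $G$-extendable, by inserting a fixed point between the copies. The first is not, since $\chi_0$ stays false in extensions and $a<e=f(e)$ implies $b=f^{N+1}(a)\le e$. The two models agree on all atoms whose terms have depth at most $N$. As $N$ is arbitrary, the claim follows from Theorem 3.

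In both reductions below, $o$, $\iota$ and the $a_i$ are shared constants. Given a formula $\forall\bar x\exists\bar y\,\varphi$ with $\varphi$ propositional, take
$$G_0:\quad o=\iota\ \vee\ \Big(\bigwedge_j(e_j=o\vee e_j=\iota)\wedge\varphi\Big),$$
reading $x_i$ as $a_i=\iota$ and $y_j$ as $e_j=\iota$. Then $\chi_0$ exists, and it is valid iff the quantified formula is true. This proves $\Pi^p_2$-hardness.

Now let a free symbol $g$ be shared. By repeating its argument we may treat it as unary. The following problem is NEXPTIME-complete [12]: given a propositional formula $\varphi(\bar x,\bar y)$ and subsequences $\bar x_j$ of $\bar x$, are there Boolean functions $y_j(\bar x_j)$ that make $\varphi$ true for all $\bar x$?

For bit strings $\beta$, define
$$t_{j,\epsilon}=a_j,\qquad t_{j,\beta0}=g(t_{j,\beta}),\qquad t_{j,\beta1}=g(f(t_{j,\beta})).$$
Let $G_0$ say that either $o=\iota$, or all $e_i$ lie in $\{o,\iota\}$ and $\varphi$ is false. Here $x_i$ is read as $e_i=\iota$, and $y_j$ is read as $g(t_{j,\beta})=\iota$, where $\beta$ is the value of $\bar x_j$. We evaluate $t_{j,\beta}$ using one auxiliary unshared constant per bit, each defined by a case distinction. So $G_0$ has polynomial size, and $\chi_0$ exists.

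A model of $\neg\chi_0$ yields suitable Boolean functions. Conversely, suppose such functions are given. Take a finite chain $V$ consisting of $o$, $\iota$ and the pairs $(j,\beta)$ with $|\beta|\le|\bar x_j|$, followed by a copy $V'$. Put $a_j=(j,\epsilon)$, $f(v)=v'$ and $f(v')=\max V'$. For $|\beta|<|\bar x_j|$, put $g(j,\beta)=(j,\beta0)$ and $g((j,\beta)')=(j,\beta1)$. For $|\beta|=|\bar x_j|$, let $g(j,\beta)$ be $\iota$ or $o$ according to $y_j(\beta)$. With the other values of $g$ arbitrary, this is a model of $\neg\chi_0$. This proves coNEXPTIME-hardness. ∎

## 5 The undecidable cases

Let $C_s=\{a,b\}$. In each remaining case of Theorem 1 we have two monotone unary terms $s(x)$ and $h(x)$:

- **(A)** $\mathcal T_0=\mathsf{TOrd}$, and $s,h$ are distinct unary monotone symbols.
- **(B)** $\mathcal T_0=\mathsf{TOrd}$, $f$ is monotone of arity at least 2, $s(x)=f(x,a,\dots,a)$ and $h(x)=f(x,b,\dots,b)$.
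- **(C)** $\mathcal T_0=LI(\mathbb R)$, $f$ is monotone, $s(x)=x+1$ and $h(x)=f(x,\dots,x)$.

The orbit of $a$ under $s$ will carry a computation. As in Post's tag systems, later parts of the computation are produced from earlier parts. The function $h$ links the two, and the positions of its jumps encode the letters.

### 5.1 Encoding computations

Let $M$ be a deterministic Turing machine whose one-way infinite tape initially holds a word $\alpha\in\{\mathtt0,\mathtt1\}^\omega$. The head starts on cell 1, does not move in the first step, and never leaves the tape. There is an accepting state and a rejecting state, and halting configurations repeat forever.

Let $\Gamma$ consist of the tape symbols, the pairs (state, tape symbol), and $\#$. A letter is *accepting* or *rejecting* if it contains the corresponding state.

Row $0$ is $\#$. For $t\ge1$, row $t$ consists of the first $t$ cells after $t-1$ steps, followed by $\#$. Its last cell displays the input bit $\alpha_t$. Let $w^\alpha=w_0w_1\dots$ be the concatenation of the rows.

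Put $\lambda(\#)=2$ and $\lambda(\gamma)=1$ for $\gamma\ne\#$, and define
$$p(0)=1,\qquad p(i+1)=p(i)+\lambda(w_i).\tag{6}$$
Then $p(i)$ is the position in the next row with the same offset as $i$. Let $\delta$ be the usual local transition function of $M$, reading $\#$ as a cell without the head. The word $w^\alpha$ obeys two rules:

- **(R0)** $w_0=w_2=\#$, and $w_1$ is the initial state paired with a bit.
- **(R1)** For $i\ge1$: if $w_i\ne\#$, then $w_{p(i)}=\delta(w_{i-1},w_i,w_{i+1})$. If $w_i=\#$, then $w_{p(i)}$ is a bit (the next input bit) and $w_{p(i)+1}=\#$.

Identify $\Gamma$ with $\{1,\dots,L-1\}$, and write $S=s^L$ and $u_i=S^i(a)$. We say that $y$ *carries* $\gamma$ if
$$h(y)=h(s^\gamma(y))<h(s^{\gamma+1}(y))=h(S(y))=S^{\lambda(\gamma)}(h(y)).\tag{7}$$
Let $\Phi(y)$ be the quantifier-free formula saying that $y,S(y),S^2(y)$ carry some letters $\gamma_0,\gamma_1,\gamma_2$ such that:

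- if $\gamma_1\ne\#$, then $h(S(y))$ carries $\delta(\gamma_0,\gamma_1,\gamma_2)$;
- if $\gamma_1=\#$, then $h(S(y))$ carries a bit and $S(h(S(y)))$ carries $\#$;
- $\gamma_0$ is not rejecting, and $b\le S(y)$ holds iff $\gamma_0$ is accepting.

Write $\Phi_b(y)$ for $y<b\to\Phi(y)$. Let $\mathsf{Init}$ say that $a<s(a)$, $a<b$, $h(a)=u_1$ and $\Phi(a)$ hold, and that $u_0,u_1,u_2$ carry letters as in (R0). Define
$$\begin{aligned}
\mathsf{Step}(x)&:=\big(a\le x<b\wedge h(x)=h(s(x))\big)\to\Phi_b(h(x))\wedge\Phi_b(S(h(x))),\\
G_M&:=\neg(\mathsf{Init}\wedge\mathsf{Step}(e)),\\
D_n&:=\mathsf{Init}\wedge u_{n-1}<b\le u_n\wedge\bigwedge_{i<n}\Phi(u_i)\qquad(n\ge1).
\end{aligned}$$
Under $\mathsf{Init}$, the sequence $s^k(a)$ is nondecreasing. Hence each $u_i$ carries at most one letter, and the formulae $D_n$ are mutually exclusive.

**Lemma 12.**

1. *Suppose that $\mathsf{Init}$ and $\Phi(u_0),\dots,\Phi(u_{n-1})$ hold, with $n\ge1$. Then $u_0,\dots,u_{n+1}$ carry letters $w_0,\dots,w_{n+1}$. With $p$ defined by (6), we have $h(u_i)=u_{p(i)}$ for $i\le n+2$. The word $w_0\dots w_{n+1}$ is a prefix of $w^\alpha$ for every $\alpha$ that agrees with the input bits it displays.*
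2. *$D_n$ is satisfiable iff, for some $\alpha$, the first accepting letter of $w^\alpha$ is at position $n-1$.*

*Proof:* (1) The letters exist by $\Phi$, and $h(u_i)=u_{p(i)}$ follows inductively from (7). Rule (R0) holds by $\mathsf{Init}$.

For $3\le k\le n+1$, choose $i\ge1$ with $p(i)\le k<p(i+1)$. Since $p(i)\ge i+2$, we have $i+1<k$. The formula $\Phi(u_{i-1})$ enforces (R1) at $i$. So $w_k$ is either the next input bit or is determined by the earlier letters as in $w^\alpha$. The claim follows by induction on $k$.

(2) The forward direction follows from (1) and the last clause of $\Phi$.

Conversely, given $w^\alpha$, work in $\mathbb R$ with $s(x)=x+1$, $a=0$ and $b=nL$. For $i\in\mathbb N$, put
$$h(iL+j)=\begin{cases}p(i)L&\text{if }0\le j\le w_i,\\ p(i+1)L&\text{if }w_i<j<L,\end{cases}$$
and extend by $h(x)=h(\max\{0,\lceil x\rceil\})$. Then $h$ is monotone, $iL$ carries $w_i$, and $D_n$ holds. This settles case (A).

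In case (C), let $f(\bar x)=h(x_1)$. In case (B), let $f(\bar x)$ be $h(x_1)$ if $x_2\ge b$, and $s(x_1)$ otherwise. This is monotone, because $p(i)\ge i+1$ gives $s\le h$. Interpret any other symbols as constant functions. ∎

**Lemma 13.** *In a model of $\mathsf{Init}\wedge\forall x\,\mathsf{Step}(x)$, if $u_k<b$ then $\Phi(u_k)$ holds.*

*Proof:* We use induction on $k$. The case $k=0$ is part of $\mathsf{Init}$. For $k\ge1$ we have $\Phi(u_i)$ for all $i<k$, so Lemma 12(1) applies. Since $p(0)\le k<p(k)$, there is $i<k$ with $k\in\{p(i),p(i)+1\}$. By (7), $u_i$ satisfies the premise of $\mathsf{Step}$. Its conclusion includes $\Phi_b(u_k)$. ∎

### 5.2 The extendable models

**Proposition 14.** *A model $\mathcal A$ of $\mathcal T$ is $G_M$-extendable iff it satisfies none of the formulae $D_n$.*

*Proof:* **Claim 1:** *$D_n\models_{\mathcal T}\forall x\,\mathsf{Step}(x)$.*

Let $a\le x<b$ and $h(x)=h(s(x))$. Since $b\le s^{nL}(a)$, there is $k<nL$ with $s^k(a)\le x<s^{k+1}(a)$. Then $x<s^{k+1}(a)\le s(x)$, so monotonicity gives
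$$h(x)=h(s^{k+1}(a)).$$
By (7), this value is $h(u_i)$ for some $i\le n$. By Lemma 12(1), it is therefore some $u_j$. But $\Phi_b(u_j)$ holds for every $j$: by $D_n$ if $j<n$, and vacuously otherwise. This proves Claim 1.

The formula $D_n$ is ground, so it persists in extensions. Hence no model of $D_n$ is $G_M$-extendable.

**Claim 2:** *If $\mathcal A$ is not $G_M$-extendable, then it satisfies some $D_n$.*

We have $\mathcal A\models\mathsf{Init}\wedge\forall x\,\mathsf{Step}(x)$. If $b\le u_n$ for some $n$, then $D_n$ holds for the least such $n$, by Lemma 13.

Suppose instead that $u_k<b$ for all $k$. Then $\Phi(u_k)$ and $h(u_k)=u_{p(k)}$ hold for all $k$, and the sequence $(u_k)$ is strictly increasing by (7). Let $I$ be the set of elements below some $u_k$, and let $J$ be its complement. Then $a\in I$ and $b\in J$. Both sets are closed under $s$ and $h$, by monotonicity and because
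$$u_k\le s(u_k)\le u_{k+1}\le h(u_k)=u_{p(k)}.$$
We add a new element $e$ with $I<e<J$.

- In case (A), put $s(e)=h(e)=e$. This preserves monotonicity.
- In case (B), put $f(e,a,\dots,a)=f(e,b,\dots,b)=e$. An old tuple $\bar x$ below either new tuple has $f(\bar x)\le h(x_1)\in I$. An old tuple above either of them has $f(\bar x)\ge s(x_1)\in J$. So $f$ remains monotone.
- In case (C), take $e$ in an elementary extension of the arithmetic reduct. As $J$ is closed under subtracting 1, all the elements $e,e+1,\dots,e+L$ lie between $I$ and $J$. Put $f(e+j,\dots,e+j)=e$ for $0\le j\le L$. This is monotone, because $h(\min\bar x)\le f(\bar x)\le h(\max\bar x)$ for old tuples.

By Lemma 2, we obtain a model of $\mathcal T$ extending $\mathcal A$ in which
$$a<e<b\qquad\text{and}\qquad h(e)=h(s(e))=h(S(e))=e.$$
By (7), $e$ carries no letter. So $\mathsf{Step}(e)$ fails and $G_M$ holds, a contradiction. ∎

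**Theorem 15.** *In cases (A)–(C), $\mathsf{UI}(\mathcal T_0,\Sigma_s)$ is $\Sigma^0_2$-complete. Hardness holds even when two constants are shared and the only eliminated symbol is one constant.*

*Proof:* Existence has the form $\exists\psi\,\forall\theta$ followed by a condition on ground entailments, which is decidable by Lemma 2. So the problem is in $\Sigma^0_2$.

We claim that $G_M$ has a uniform interpolant iff only finitely many $D_n$ are satisfiable. If only finitely many are, the conjunction of their negations is an interpolant, by Proposition 14 and Theorem 3. Conversely, an interpolant is equivalent to $\{\neg D_n:n\ge1\}$. By compactness, finitely many of these formulae then entail all of them. As the $D_n$ are mutually exclusive, all other $D_n$ are unsatisfiable.

Let $W_k$ be the $k$-th recursively enumerable set. Construct $M_k$ to scan a prefix $\mathtt1^m\mathtt0$ and then accept iff $m\in W_k$. It treats the rest of the tape as blank, by maintaining an end marker, and it runs forever on $\mathtt1^\omega$. For $m\in W_k$, the position of the first accepting letter depends only on $m$ and is at least $m$.

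By Lemma 12(2), $G_{M_k}$ has a uniform interpolant iff $W_k$ is finite. The set of such $k$ is $\Sigma^0_2$-complete [13]. ∎

This completes the proof of Theorem 1.

### 5.3 Richer languages

Call a theory $\mathcal T'\supseteq\mathcal T$ *conservative* if every $\mathcal T$-satisfiable ground formula is $\mathcal T'$-satisfiable. Its signature may be larger, but does not contain $a,b,e$. The theory $\mathcal T^\ell$ of Section 3 is conservative in this sense. In cases (A)–(C) it has no counterpart.

**Theorem 16.** *In each of the cases (A)–(C), there is a ground formula $G(a,b,e)$ with the following property. Let $\mathcal T'\supseteq\mathcal T$ be conservative, and let $\psi$ be a sentence without $e$ such that $G\models_{\mathcal T'}\psi$ and $\psi$ entails in $\mathcal T'$ every ground $\mathcal T$-consequence of $G$ over $a,b$. Then it is undecidable whether $\theta\models_{\mathcal T'}\psi$, for ground formulae $\theta(a,b)$ in the signature of $\mathcal T$.*

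*In particular, $G$ has no uniform interpolant in any conservative extension with decidable ground satisfiability.*

*Proof:* Take disjoint, recursively inseparable, recursively enumerable sets $V_0,V_1$ [13]. Let $M$ scan $\mathtt1^m\mathtt0$ as above, accept if $m\in V_0$, and reject if $m\in V_1$. Put $G=G_M$.

The input bit $\alpha_t$ is displayed at position $t(t+1)/2+t-1$. Using (7), let $\theta_m$ say that the first $m+1$ of these positions display $\mathtt1^m\mathtt0$.

Let $m\in V_0$. The model constructed in Lemma 12 satisfies $\theta_m\wedge D_n$ for some $n$, so this formula is $\mathcal T'$-satisfiable. Since $G\models_{\mathcal T}\neg D_n$, we have $\psi\models_{\mathcal T'}\neg D_n$. Hence $\theta_m\not\models_{\mathcal T'}\psi$.

Let $m\in V_1$, and take a model of $\mathcal T'$ and $\theta_m$. Suppose that it satisfies $\mathsf{Init}\wedge\forall x\,\mathsf{Step}(x)$. On inputs beginning with $\mathtt1^m\mathtt0$ no accepting letter occurs. So Lemmas 12 and 13 give, inductively, $u_k<b$ and $\Phi(u_k)$ for every $k$. This is impossible at the position of the first rejecting letter. Thus $G$ holds for some value of $e$, and the model satisfies $\psi$.

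The set $\{m:\theta_m\models_{\mathcal T'}\psi\}$ therefore contains $V_1$ and is disjoint from $V_0$, so it is undecidable. ∎

The proof does not use the syntax of $\psi$. It applies equally when $\psi$ belongs to a fixpoint logic.

## 6 Conclusions

We classified the existence problem for general uniform interpolants over total orders and linear real arithmetic, for all finite sets of shared free and monotone function symbols. The answer depends only on the base theory and on the symbols that are kept. In this family, existence is decidable exactly when uniform interpolation holds, or can be restored, with decidable ground satisfiability. Where restoration is needed and possible, one fixpoint operator suffices.

Two questions remain open. Our reduction uses intervals on which a function is constant, so it does not cover strictly monotone functions. Our lower bounds also use disjunctions, so they do not determine the complexity for conjunctions of literals.
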